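# PointAudit: Zero-Error Certificates for 3D Point Cloud Classification at the Full Subsampling Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A 3D point cloud classifier can be fooled by modifying, adding, or deleting a few points. PointGuard resists such attacks by voting over all $k$-point subsets. That vote has exponentially many terms, so its certificate is estimated by sampling and is occasionally wrong. Partition-based defenses such as PointCert are never wrong, but they certify fewer points at the same vote margin.

We propose PointAudit, which removes this trade-off. Its certificates hold for every public seed and every base classifier. For any fixed $\varepsilon>0$, it runs in polynomial time and, with high probability, certifies everything that the PointGuard theorem certifies with $\varepsilon$ of margin to spare. Asymptotically, this is 2 to 2.77 times as many modified points as PointCert, and from twice to arbitrarily many times as many deleted points. For clouds much larger than $k$, a second construction makes only polynomially many classifier calls, in $1/\varepsilon$ as well. If the clean cloud size is known, it also exceeds the PointGuard bound for added points by an unbounded factor. We prove matching tightness results.

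## 1. Introduction

Point cloud classifiers are used in systems where errors are costly, and small changes to their input can alter their output [8]. A certified defense returns a label together with a *certified perturbation size*: a number of points that can be perturbed without changing that label.

Liu, Jia, and Gong [1] proposed PointGuard, which takes the majority label of a base classifier over the $k$-point subsets of an $n$-point cloud. Their main theorem converts the margin of this vote into a certified perturbation size. Exact evaluation needs $\binom nk$ classifier calls. The Monte-Carlo substitute issues a false certificate with positive probability, and the user cannot tell when.

Zhang et al. [2] introduced PointCert to eliminate this error. It hashes points into disjoint groups and votes over the groups. However, it must assume that each affected group switches to the runner-up label, and a modified point can affect two groups. Finite Aggregation [3] improves this accounting, but its bound also stays below that of PointGuard. To our knowledge, no polynomial-time method reaches the PointGuard bound without error.

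**Our work:** We reach that bound, up to an arbitrarily small loss in margin, with no possibility of error. A public seed fixes the subsamples of every cloud. Our certifier then *audits* the seed: it runs a short list of checks that imply robustness against all attacks of a given size. An unlucky seed can cause a refusal to certify, but never a false certificate. This remains true if the attacker knows the seed and the base classifier was chosen after it.

We make three contributions.

- We prove a zero-error, polynomial-time form of the PointGuard theorem for modification, addition, deletion, and mixed perturbation attacks (Theorem 1).
- When the clean size is known, the same classifier and certifier can be extended to handle as many added points as deleted points (Theorem 2).
- We show in what sense these sizes cannot be improved (Theorem 3).

## 2. Background and Related Work

**Point cloud classification:** A point is a $b$-bit string, such as a list of floating-point coordinates. A cloud is a set of points. The base classifier $f$ is any deterministic map from $k$-point clouds to $\{1,\dots,c\}$, and a call to $f$ has unit cost. For a clean cloud $T$ with $n\ge k$ points, $p_i$ is the fraction of its $k$-subsets labeled $i$. The *margin* of label $y$ is $\gamma=p_y-\max_{i\ne y}p_i$.

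**Probabilistic certified defenses:** PointGuard builds on the bagging certificate of Jia et al. [5], which Rose and Oprea [6] recently recovered from a more general framework. More samples reduce the error probability of such certificates, but do not make errors detectable.

**Deterministic certified defenses:** The closest earlier works are PointCert [2], the partition aggregation method that preceded it [4], and Finite Aggregation [3]. The last two were stated for training sets and apply equally to point clouds. All three charge a modification as two separate changes. Run-off election [7] also uses the base classifier's ranking of the classes, whereas we use only its label.

**Techniques we borrow:** Our first construction uses min-wise sampling [9] and prime fingerprints [11]. Indyk [10] used truncated inclusion–exclusion to analyze min-wise hashing. Our second construction uses consistent subset sampling [12], implemented by the Chosen Path branching process of Christiani and Pagh [13]. It also uses McShane's extension formula [14], in a form familiar from differential privacy [15], a union bound over all inputs [16], and an exhaustive fallback after a failed test [17]. Our contribution is the audits and the certificates they yield.

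## 3. Our PointAudit

### 3.1. Building our PointAudit

The public seed has an independent segment for each positive integer $m$, which we call a *scale*. Our classifier $\hat g$ processes an $m$-point input at scale $m$, and returns label 1 if $m<k$. Ties go to the smallest label. We give two constructions.

**Voting by orderings:** The segment lists orderings of the possible points. Each ordering selects the first $k$ points of the input, and $\hat g$ returns the most frequent label of $f$ on these selections.

**Voting by ballots:** The segment implicitly defines a sparse family of point sequences, called ballots. A ballot votes exactly when all its points occur in the input. Thus a deletion can only remove votes, and an addition can only create votes.

Appendices A and B define both constructions in full.

### 3.2. Deriving the Certified Perturbation Size

**Certified perturbation size:** A perturbed cloud $T^*$ has *type* $(s,t)$ if $|T\cap T^*|=s$ and $|T^*|=t$. Its perturbation size is $\max(n,t)-s$. Write $x_+=\max(x,0)$ and
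$$\beta(u)=\binom uk\Big/\binom nk,\qquad w(j)=1-\beta((n-j)_+),\qquad \Phi(s,t)=1-2\beta(s)+\beta(t).$$
Passing from $T$ to $T^*$ removes $\binom nk-\binom sk$ subsets and creates $\binom tk-\binom sk$. The exact majority vote therefore keeps label $y$ whenever
$$\gamma>\Phi(s,t).\tag{1}$$
Theorem 1 of [1] is this condition, imposed on all types of size at most $r$, with a lower bound in place of $\gamma$.

**Overview of our derivation:** A sampled vote probably behaves like the exact vote under every attack. The difficulty is to verify this without examining exponentially many attacks.

For orderings, a typical selection is influenced by only a few perturbed points. We check every attack on $O(\log(1/\varepsilon))$ points, up to fingerprints, and reach larger attacks by inclusion–exclusion. The exact label probabilities are unknown, so we test an identity whose mean is zero for every $f$.

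For ballots, we assemble each ballot from *blocks* of points and arrange the blocks in *panels* of constant size. We check every subset of blocks in each panel, and we check that no point lies in too many blocks overall. Concavity then controls every attack.

Throughout, $\varepsilon\in(0,1/2]$, $\delta\in(0,1)$, and $\eta=1/\lceil100/\varepsilon\rceil$.

**Theorem 1 (Zero-Error Certified Perturbation Size).** *There are a seed distribution, a classifier $\hat g$, and a certifier with the following properties. Both algorithms are deterministic given the seed and use $f$ only as an oracle.*

- ***Soundness.*** *For every seed and every $f$, if the certifier accepts $(T,y,s,t)$, then $\hat g(T^*)=y$ for every $T^*$ of type $(s,t)$.*
- ***Completeness.*** *For any fixed $f$, $T$, and $y$, with probability at least $1-\delta$ over the seed, the certifier accepts all types satisfying*
$$\gamma\ge\Phi(s,t)+\varepsilon.$$

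*Either of the following costs can be achieved on inputs with $n$ points.*

*(a) For every seed, both algorithms run in time $(nb/\varepsilon)^{O(\log(1/\varepsilon))}\,\mathrm{poly}(c,\log(1/\delta))$.*

*(b) Outside a set of seeds of probability at most $\delta$, which does not depend on $f$, both algorithms make $\mathrm{poly}(n,b,1/\varepsilon,\log(c/\delta))$ calls and run in time $2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(n,b,c,\log(1/\delta))$ on every input. In this case completeness is asserted for $n\ge k/\eta^2$.*

*Proof.* See Appendices A and B. ∎

**Corollary 1 (Point Modification Attacks).** *With probability at least $1-\delta$, PointAudit certifies $r$ modifications if $\gamma\ge2w(r)+\varepsilon$.*

**Corollary 2 (Point Addition Attacks).** *With the same probability, it certifies $r$ additions if $\gamma\ge\beta(n+r)-1+\varepsilon$.*

**Corollary 3 (Point Deletion Attacks).** *With the same probability, it certifies $r$ deletions if $\gamma\ge w(r)+\varepsilon$.*

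These follow from the types $(n-j,n)$, $(n,n+j)$, and $(n-j,n-j)$ with $j\le r$.

Clean clouds often have a fixed size, as in the experiments of [1]. A larger input then reveals that points were added, and we can improve condition (1) itself.

**Theorem 2 (Known Clean Size).** *Suppose the defense is given the clean size $n\ge k/\eta^2$. Then Theorem 1(b) holds for $n$-point clean clouds with $\Phi$ replaced by*
$$\Psi(s,t)=\begin{cases}\Phi(s,t),&t\le n,\\ w(n-s)+w(t-s),&t>n.\end{cases}$$
*We have $\Psi\le\Phi$. In particular, $\gamma\ge w(r)+\varepsilon$ suffices for $r$ additions. With unrestricted running time, $\gamma>\Psi(s,t)$ suffices for every known $n\ge k$.*

*Proof.* See Appendix C. ∎

**Theorem 3 (Tightness).** *Let $1\le r\le n$, $2^b\ge n+r$, and $c\ge2$.*

*(i) No defense, even one that knows $n$ and $f$, guarantees robustness to $r$ additions for all $f$ and $T$ with margin at least $w(r)-1/\binom nk$. The same holds for deletions.*

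*(ii) Suppose a defense returns the majority label on all $n$-point clouds with margin at least $\varepsilon$. Let $0<\gamma_0\le\min\{1,\,2w(r)-\varepsilon-2/\binom nk\}$. Then it cannot guarantee robustness to $r$ modifications for all $f$ and $T$ with margin at least $\gamma_0$.*

*Proof.* See Appendix D. ∎

### 3.3. Computing the Certified Perturbation Size

**Complete algorithm:** Given $T$ and a class of attacks, proceed as follows.

1. Compute $y=\hat g(T)$.
2. For $r=0,1,\dots,n/\eta$, run the certifier on each type of size $r$ in the class. Stop at the first rejection.
3. Return $y$ and the last $r$ completed. Abstain if $r=0$ was rejected.

This uses polynomially many runs of the certifier, and every returned size is valid.

## 4. Comparison with Existing Defenses

The table lists certified sizes in units of $n/k$, for fixed $\gamma\in(0,1)$, as $k$ and $n/k$ grow and then $\varepsilon\to0$. It uses $\beta(n+\lambda n/k)\to e^\lambda$.

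| Defense | Error | Addition | Deletion | Modification or perturbation |
|---|---|---|---|---|
| PointCert [2] | zero | $\gamma/2$ | $\gamma/2$ | $\gamma/4$ |
| Finite Aggregation [3] | zero | $\le\frac{\gamma}{1+\gamma}$ | $\le\frac{\gamma}{1+\gamma}$ | $\le\frac{\gamma}{2+2\gamma}$ |
| PointGuard [1], sampled | positive | $\ln(1+\gamma)$ | $\ln\frac1{1-\gamma}$ | $\ln\frac2{2-\gamma}$ |
| Theorem 1 | zero | $\ln(1+\gamma)$ | $\ln\frac1{1-\gamma}$ | $\ln\frac2{2-\gamma}$ |
| Theorem 2 | zero | $\ln\frac1{1-\gamma}$ | $\ln\frac1{1-\gamma}$ | $\ln\frac2{2-\gamma}$ |

The first two rows assume groups of average size $k$ and relative vote gap $\gamma$. The first is Theorem 4.1 of [2]. The second follows from Theorem 2 of [3], which sums the largest members of a multiset with mean $1+\gamma$. Our entries strictly exceed both rows in every column.

The comparison is at equal margins. Partition groups have varying sizes, so a particular network need not produce identical margins under the different defenses.

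## 5. Conclusion

The full subsampling bound can be certified in polynomial time with no probability of error, at an arbitrarily small loss in margin. Knowing the clean size raises the bound for additions to its optimal value. Our results are theoretical: the constants are large, and we report no experiments. It remains open whether the running time can also be polynomial in $1/\varepsilon$.

## A. Proof of Theorem 1(a)

In both parts of Theorem 1, the certifier first rejects unless $\Phi(s,t)\le1-\varepsilon$. This does not affect completeness, since $\gamma\le1$.

Note that $\Phi\ge\max\{1-\beta(s),\beta(t)-1\}$. Also, $\beta(u)\le(u/n)^k$ for $u\le n$, with the reverse inequality for $u\ge n$. The remaining types thus have $n-s\le(n/k)\ln(1/\varepsilon)$ and $t-n\le n/k$. With $\Lambda=1+2\ln(1/\varepsilon)$, they satisfy
$$\beta(s)\ge\varepsilon,\qquad\beta(t)\le2-\varepsilon,\qquad\varepsilon n\le t\le2n,\qquad|T\triangle T^*|\le\Lambda n/k.\tag{2}$$

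Let $\theta=\varepsilon^2/40$, and let $q=O(\log(1/\varepsilon))$ be the least positive integer with $2(24\Lambda)^q/q!\le\theta/3$. If $k<q$, compute the exact vote and use (1). Assume from now on that $k\ge q$.

**The classifier:** At scale $m$, take the first $\lceil2bm^2/(\varepsilon^2\eta)\rceil$ primes. For each such prime $P$, the seed lists $R$ independent uniform orderings of $\mathbb Z_P$, with $R$ chosen below. View points as integers. An ordering $\sigma$ ranks points by their residues, breaking ties by value. Let $S_\sigma(U)$ be the first $k$ points of $U$. The classifier returns the most frequent value of $f(S_\sigma(U))$ over all primes and orderings.

**The certifier:** Use scale $m=t$ and put $\zeta=(\theta/3)(\varepsilon/(5m))^q$. Consider each prime $P$ modulo which the points of $T$ are distinct, and identify $T$ with its residues. Consider also each $i\ne y$, and put $v(S)=\mathbb I(f(S)=y)-\mathbb I(f(S)=i)$. For $A\subseteq\mathbb Z_P$, define
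$$I_\sigma(A)=\mathbb I(S_\sigma(T\triangle A)\subseteq T),\qquad V_\sigma(A)=I_\sigma(A)\,v(S_\sigma(T\triangle A)),$$
$$I'_\sigma(A)=\mathbb I(S_\sigma(T)\subseteq T\triangle A),\qquad V'_\sigma(A)=I'_\sigma(A)\,v(S_\sigma(T)).$$
Set $I_\sigma=0$ if $|T\triangle A|<k$, and $V_\sigma=0$ whenever $I_\sigma=0$. Thus $f$ is evaluated only on subsets of $T$.

For a uniform ordering, $\mathbb EI'=\beta(|T\setminus A|)$ and $\mathbb EI=\binom{|T\setminus A|}k/\binom{|T\triangle A|}k$, with $0/0=0$. Conditioned on either indicator being 1, the corresponding selection is a uniform $k$-subset of $T\setminus A$. Hence $\mathbb EV\,\mathbb EI'=\mathbb EI\,\mathbb EV'$. For independent uniform $\sigma,\tau$, the three *test functions*
$$I_\sigma,\qquad I'_\tau,\qquad V_\sigma I'_\tau-I_\sigma V'_\tau$$
therefore have known means that do not depend on $f$.

Let $W_\sigma$ be the initial segment of $\sigma$ ending at the $(k+q)$th point of $T$, or all of $\mathbb Z_P$ if $k+q>n$. The certifier accepts if the following hold for every considered $P$ and $i$.

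1. The average of $v(S_\sigma(T))$ over the listed orderings is at least $\Phi(s,t)+\varepsilon/2$.
2. Every $C\subseteq\mathbb Z_P$ with $|C|\le q$ lies in $W_\sigma$ for at most a $(4k/n)^{|C|}$ fraction of them.
3. For every $A$ with $|A|<q$, the average of each test function over the $R^2$ listed pairs is within $\zeta$ of its known mean.

**Lemma 1.** *If checks 2 and 3 hold, these three averages are within $\theta$ of their means for every $A$ with $|A|\le\min\{\Lambda n/k,\,2m/\varepsilon\}$.*

*Proof.* Fix $\sigma,\tau$ and a test function $h$, so $|h|\le2$. Put $W=W_\sigma\cup W_\tau$. If $|A\cap W|<q$, then $W_\sigma$ either is all of $\mathbb Z_P$ or contains more than $k$ points of $T\setminus A$. Also $S_\tau(T)\subseteq W$. It follows that $h(A)=h(A\cap W)$.

Define
$$\hat h(C)=\sum_{C'\subseteq C}(-1)^{|C\setminus C'|}h(C'),\qquad h_q(A)=\sum_{C\subseteq A,\ |C|<q}\hat h(C).$$
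For $|C|<q$, the preceding observation gives $\hat h(C)=0$ unless $C\subseteq W$. Let $j=|A\cap W|$. If $j<q$, Möbius inversion gives $h_q(A)=h(A)$. If $j\ge q$, use $|\hat h(C)|\le2\cdot2^{|C|}$ and $\binom ja\le\binom jq\binom qa$ for $a\le q$. In both cases,
$$|h(A)-h_q(A)|\le2\cdot3^q\binom{|A\cap W|}q.\tag{3}$$

Suppose $|C|\le q$ and $C\subseteq W_\sigma$. Then $C$ lies among the first $3k$ elements of $T\cup C$. For uniform $\sigma$, this gives
$$\Pr(C\subseteq W_\sigma)\le(3k/n)^{|C|}.\tag{4}$$
By summing over its splits between $W_\sigma$ and $W_\tau$, a $q$-set lies in $W$ with probability at most $(8k/n)^q$. Check 2 gives the same bound for a random listed pair. Under either distribution, the right side of (3) therefore has mean at most $2(24\Lambda)^q/q!\le\theta/3$.

By check 3, the two means of $h_q(A)$ differ by at most $\zeta(1+2|A|)^q\le\theta/3$. Adding the three errors proves the lemma. ∎

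**Soundness:** Let $T^*$ have an accepted type. By (2), $|T\cup T^*|\le2m/\varepsilon$. Two distinct $b$-bit integers agree modulo fewer than $b$ primes. Hence all but an $\eta$ fraction of our primes keep the points of $T\cup T^*$ distinct.

Fix such a prime and a label $i\ne y$, and let $A$ be the residues of $T\triangle T^*$. Use bars for averages over listed orderings, and put $\rho=1/\beta(t)\in[1/2,1/\varepsilon]$. Lemma 1 gives
$$|\bar I-\rho\beta(s)|\le\theta,\qquad|\bar I'-\beta(s)|\le\theta,\qquad|\bar V\bar I'-\bar I\bar V'|\le\theta.$$
Therefore $\bar V\ge\rho\bar V'-3\theta/\varepsilon$. Check 1 gives $\bar V'\ge\Phi+\varepsilon/2-(1-\beta(s))-\theta$.

The average of $v(S_\sigma(T^*))$ is at least $\bar V-(1-\bar I)$. Using $\rho\Phi=\rho-2\rho\beta(s)+1$, we obtain
$$\bar V-(1-\bar I)\ge\rho\varepsilon/2-5\theta/\varepsilon\ge\varepsilon/8.$$
Over all primes, $y$ leads $i$ by at least $(1-\eta)\varepsilon/8-\eta>0$. Thus $\hat g(T^*)=y$.

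**Completeness and cost:** Suppose the averages of $I,I',V,V'$ for $|A|<q$, and the frequencies in check 2, are all within $\zeta/4$ of their means. Then check 3 holds. Check 2 holds by (4), because $\zeta\le n^{-q}$. Check 1 holds whenever $\gamma\ge\Phi+\varepsilon$, because $V_\sigma(\emptyset)=v(S_\sigma(T))$.

There are $c(mb/\varepsilon)^{O(q)}$ such averages at scale $m$. By Hoeffding's inequality, $R=O(\zeta^{-2}q\log(mbc/(\varepsilon\delta)))$ makes their total failure probability at most $\delta/(2m^2)$. Summing over scales proves completeness. Direct enumeration of the checks gives the stated time for every seed. ∎

## B. Proof of Theorem 1(b)

**Parameters:** Set $\ell=\max\{1,\lfloor\eta^2k\rfloor\}$, $J=\lceil(k+\lfloor\eta k\rfloor)/\ell\rceil$, and $K=J\ell$. Then $K-k+1>\eta k$, $K\le(1+2\eta)k$, and $J\le3/\eta^2$. Moreover, either $\ell=1$ or $J\ge1/\eta^2$. The elementary bound $(1-x/J)_+^J\ge e^{-x}-1/J$ therefore yields
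$$(1-\ell x)_+^J\ge(1-x)_+^K-\eta^2\qquad(x\ge0).\tag{5}$$
We also set
$$\xi=\frac{\eta^2}{2J},\quad M=\frac{32}{\xi^2\eta^2},\quad N_0=\frac{4M^2\ell}{\eta^4},\quad N_1=\frac{8N_0(\ell+1)}{\eta^3},\quad Q=\min\Big\{M^J,\frac{20M}{\eta^4}\Big\},\quad L=\frac2\eta.$$
At scale $m$, write $\varphi(u)=(u/m)^K$ and $\omega(j)=1-\varphi((m-j)_+)$.

**Panels:** Scale $m$ has $R$ independent panels, with $R$ chosen in Lemma 3. Each panel is defined by three kinds of coins. We treat them as independent for now.

- A *node* is a root label in $\{1,\dots,N_0\}$ followed by at most $\ell$ points, with repetition allowed. Each non-root node has a coin of success probability $1/m$. A node is *alive* if all coins on its path from the root succeed.
- A *block* is an alive node of depth $\ell$ for which a second coin, of success probability $M/N_0$, succeeds.
- A *ballot* is an ordered $J$-tuple of blocks, with repetition allowed, for which a coin of success probability $Q/M^J$ succeeds.

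These objects belong to a cloud $U$ if all their points do. A ballot lists $K$ points. It votes for the label of its first $k$ distinct points, and is void if there are fewer than $k$.

Let $F_{i,z}(U)$ be the number of ballots of $U$ in panel $z$ voting $i$, divided by $Q$ and then capped at $L$. Put $F_i=R^{-1}\sum_zF_{i,z}$. For every seed, $F_i$ is monotone under inclusion.

**The audit:** Let $u=|U|$, $\nu=(u/m)^\ell$, and $\nu'=(1+\xi)\nu$. Call $U$ *in range* if $1/2\le\varphi(u)\le1/\eta$. In that case $u\le m/\eta$, $\nu\in[1/2,1/\eta]$, and $\nu'^J\le(1+\eta^2)\varphi(u)\le\varphi(u)+\eta$.

A panel is *regular* for $U$ if:

1. $U$ has at most $N_1$ alive nodes in it;
2. $U$ has at most $\nu'M$ blocks in it;
3. for each set $Z$ of these blocks, the number of ballots formed from $Z$ is within $\eta Q$ of $Q(|Z|/M)^J$.

The cloud *passes the audit* if it is in range, at most $\eta^2R$ panels are irregular, and each point lies in at most $RM\nu'\ell/u$ blocks of $U$ across regular panels. The audit does not use $f$.

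Let $\tilde F_i(U)=R^{-1}\sum_{z\text{ regular}}F_{i,z}(U)$. In a regular panel, the cap $L$ is inactive on $U$ and its subsets.

**Lemma 2.** *If $U$ passes the audit, then for every $f$, every $i$, and every $U'\subseteq U$,*
$$0\le F_i(U)-\tilde F_i(U)\le2\eta,\qquad F_i(U)-F_i(U')\le\varphi(u)-\varphi(|U'|)+6\eta.$$

*Proof.* Irregular panels contribute at most $\eta^2L=2\eta$, which proves the first claim.

Let $j=|U\setminus U'|$. For a regular panel $z$, let $d_z$ count the blocks of $U$ that meet $U\setminus U'$. Put $d_z=0$ for other panels. The function $x^J-(x-d)_+^J$ is nondecreasing in $x\ge0$. So in a regular panel, the deletion reduces $F_{i,z}$ by at most
$$\nu'^J-(\nu'-d_z/M)_+^J+2\eta.$$
This is concave and nondecreasing in $d_z$, and the average of $d_z$ is at most $jM\nu'\ell/u$. Jensen's inequality and (5) bound the total reduction by
$$4\eta+\nu'^J\big[1-(1-j\ell/u)_+^J\big]\le6\eta+\varphi(u)\big[1-(1-j/u)^K\big].$$
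This is the second claim. ∎

**Lemma 3.** *For some $R=\mathrm{poly}(m,b,1/\eta,\log(c/\delta))$, each statement below fails with probability at most $\delta/(4m^2)$.*

*(i) Every cloud in range passes the audit.*

*(ii) For a fixed $f$ and a fixed $U$ in range with $u\ge k$, all labels satisfy $|\tilde F_i(U)-\varphi(u)\pi p_i|\le6\eta$. Here $p_i$ is computed on $U$, and $\pi$ is the probability that $K$ uniform draws from $U$ include $k$ distinct points.*

*Proof.* Fix $U$ in range and one panel.

*Regularity.* The expected number of alive nodes is at most $N_0(\ell+1)/\eta$. By Markov's inequality, condition 1 fails with probability at most $\eta^2/8$.

Let $X$ count the blocks from one root, and let $h$ count all blocks, so $\mathbb Eh=M\nu$. Grouping pairs of leaves by the length of their common prefix gives
$$N_0\,\mathbb E[X(X-1)]\le\frac{M^2}{N_0}\sum_{j=0}^{\ell-1}(u/m)^{2\ell-j}\le\frac{\eta^2}4.$$
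Thus some root yields two or more blocks with probability at most $\eta^2/8$, and $\operatorname{Var}h\le2M\nu$. Let $\mathcal G$ be the event that each root yields at most one block and $|h-M\nu|\le\xi M\nu$. Chebyshev's inequality gives $\Pr(\mathcal G^c)\le\eta^2/4$. On $\mathcal G$, condition 2 holds and $M/4\le h\le2M/\eta$.

If $Q=M^J$, condition 3 is automatic. Otherwise, fix blocks satisfying $\mathcal G$. Each count in condition 3 is binomial with mean at most $LQ$. Bernstein's inequality and a union bound over $Z$ give failure probability at most $2^{2M/\eta}\cdot2e^{-\eta^3Q/5}\le\eta^2/8$. Altogether, a panel is irregular with probability at most $\eta^2/2$.

*Part (i).* For a point of $U$, count the blocks containing it in one panel, counting zero if the panel is irregular. This variable lies in $[0,2M/\eta]$ and has mean at most $M\nu\ell/u$. By Hoeffding's inequality, the point violates the audit with probability at most $\exp(-R\xi^2\eta^4/(8m^2))$. There are too many irregular panels with probability at most $\exp(-R\eta^4/2)$. A union bound over points and over the at most $(2^b+1)^{m/\eta}$ clouds in range proves (i).

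*Part (ii).* Condition on block counts of the roots that satisfy $\mathcal G$. The coin distribution is invariant under automorphisms of each root's tree, and these act transitively on its leaves. The point sequences of the $h$ blocks are therefore independent and uniform on $U^\ell$. A tuple of distinct blocks would vote $i$ with probability $\pi p_i$.

Let $Y$ be $M^{-J}$ times the number of block tuples that would vote $i$. At most a $J^2/h$ fraction of tuples repeat a block, and $|(h/M)^J-\varphi(u)|\le\eta$. Hence the conditional mean of $Y$ is within $2\eta$ of $\varphi(u)\pi p_i$.

Given the blocks, the uncapped value of $F_{i,z}$ has mean $Y\le L$ and variance at most $L/Q\le\eta^2$. So the conditional mean of $|F_{i,z}-Y|$ is at most $\eta$. The event $\mathcal G^c$ and the omission of irregular panels each change the mean by at most $\eta$ more. Thus $|\mathbb E\tilde F_i-\varphi(u)\pi p_i|\le5\eta$. Hoeffding's inequality proves (ii) with failure probability at most $2c\exp(-R\eta^4/2)$. ∎

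**Seed length and cost of the audit:** Explore a panel from its roots, and stop as soon as condition 1 or 2 fails. This reads at most $D=N_1(m/\eta+1)+(2M/\eta)^J$ coins. It determines the panel's entire contribution to the audit and to $\tilde F_i$.

An adaptive procedure that reads at most $D$ coins has the same output distribution under $D$-wise independent coins. We therefore use such coins within each panel. They are generated in the standard way from random polynomials over finite fields, one for each prime factor of the coin denominators, counted with multiplicity.

Since $M,J,Q=\mathrm{poly}(1/\eta)$, the seed length and the time to audit $U$ and compute $\tilde F$ are $2^{\mathrm{poly}(1/\eta)}\mathrm{poly}(m,b,c,\log(1/\delta))$. At most $RLQ$ calls to $f$ are needed.

**The classifier:** On input $U$, use scale $m=|U|$ and define
$$H_i(U)=\min_{A\subseteq U}\{F_i(U\setminus A)+\omega(|A|)\}.$$
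If $U$ passes the audit, return $\arg\max_i\tilde F_i(U)$. Otherwise, compute $\arg\max_iH_i(U)$ exhaustively. By Lemma 3(i), with probability at least $1-\delta$ the second branch is never used on any input. This proves the cost bound for the classifier.

When $U$ passes, Lemma 2 gives $H_i-2\eta\le\tilde F_i\le H_i+6\eta$. So for every seed,
$$H_y(U)>H_i(U)+8\eta\ \text{ for all }i\ne y\quad\Longrightarrow\quad\hat g(U)=y.\tag{6}$$

**The certifier:** Use scale $m=t\le2n$. Accept if $T$ passes the audit at this scale and, for every $i\ne y$,
$$\tilde F_y(T)-\tilde F_i(T)>\varphi(n)-2\varphi(s)+1+16\eta.\tag{7}$$

**Soundness:** Let $E=T\cap T^*$. Choosing $A=T^*\setminus E$ gives
$$H_i(T^*)\le\tilde F_i(T)+2\eta+1-\varphi(s).$$
Next, take any $A\subseteq T^*$ and put $j=|A\cap E|$. Monotonicity and Lemma 2 give
$$F_y(T^*\setminus A)+\omega(|A|)\ge\tilde F_y(T)-\varphi(n)+\varphi(s-j)-6\eta+\omega(j).$$
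By convexity, $\omega(j)=\varphi(t)-\varphi(t-j)\ge\varphi(s)-\varphi(s-j)$. Hence
$$H_y(T^*)\ge\tilde F_y(T)-\varphi(n)+\varphi(s)-6\eta.$$
Now (7) and (6) imply $\hat g(T^*)=y$.

**Completeness:** Let $n\ge k/\eta^2$. The expected number of repeats in $K$ draws from $T$ is at most $K^2/(2n)$. Therefore
$$1-\pi\le\frac{K^2}{2n(K-k+1)}\le\eta.$$
Put $\kappa(u)=(u/n)^K$, so that $\varphi(u)=\kappa(u)/\kappa(t)$. We compare $\kappa$ with $\beta$.

- Since $x^{1+2\eta}\ge x-\eta$ on $[0,1]$, we have $\kappa(u)\ge\beta(u)-\eta$ for $u\le n$.
- If $t\le n$, then $\kappa(t)\le\beta(t)+1-\pi$, because the first $k$ distinct draws form a uniform subset.
- If $t>n$, then $\kappa(t)\le\beta(t)^{1+2\eta}\le\beta(t)+4\eta$, because $\beta(t)\le2$.

Together with (2), these give $\eta\le\kappa(t)\le2$, so $T$ is in range at scale $t$.

Apply Lemma 3 at all relevant scales, with total failure probability below $\delta$. After multiplication by $\kappa(t)$, the left side of (7) is at least $\gamma-25\eta$, and the right side is at most $\Phi+38\eta$. Since $\gamma\ge\Phi+100\eta$, the certifier accepts. ∎

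## C. Proof of Theorem 2

For $t>n$, convexity of $\beta$ gives $\beta(t)-\beta(s)\ge w(t-s)$, so $\Psi\le\Phi$. Inputs with at most $n$ points and types with $t\le n$ are handled as in Appendix B. For larger ones we use scale $m=n$.

**Trimming each panel:** Put $\psi(x)=1-(1-x/M)_+^J$. With $Z$ ranging over sets of blocks of $U$ in panel $z$, define
$$G_{i,z}(U)=\min_Z\Big\{\tfrac1Q\#\{\text{ballots of }U\text{ in }z\text{ voting }i\text{ and using no block of }Z\}+\psi(|Z|)\Big\}.$$
This lies in $[0,1]$. It is monotone in $U$, as one sees by restricting $Z$ to the blocks of a smaller cloud. Define
$$G_i=\frac1R\sum_zG_{i,z},\qquad\tilde G_i=\frac1R\sum_{z\text{ regular}}G_{i,z},\qquad H'_i(U)=\min_{A\subseteq U}\{G_i(U\setminus A)+\omega(|A|)\}.$$
Both $\psi$ and $\omega$ are nondecreasing, concave, and zero at zero, hence subadditive. Restricting or enlarging a minimizing set $A$ shows that, for every seed and all $U'\subseteq U$,
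$$0\le H'_i(U)-H'_i(U')\le\omega(|U\setminus U'|).\tag{8}$$

**Evaluating the score:** Suppose $U$ passes the audit and $u\ge n$. We claim that
$$|H'_i(U)-\tilde G_i(U)|\le2\eta.\tag{9}$$
Let $d_z$ count the blocks of $U$ in panel $z$ that meet a set $A\subseteq U$. Adding them to a minimizing $Z$ for $U\setminus A$ gives $G_{i,z}(U)\le G_{i,z}(U\setminus A)+\psi(d_z)$.

We also have $\nu'/u\le(1+\eta)/n$. For $\ell=1$ this is immediate. Otherwise it follows from $\nu\le\eta^{-1/J}\le\eta^{-\eta^2}$ and $u\ge n$. By Jensen's inequality, concavity of $\psi$, and (5),
$$G_i(U)-G_i(U\setminus A)\le\eta^2+(1+\eta)\,\psi(|A|M\ell/n)\le\omega(|A|)+2\eta.$$
So $H'_i(U)$ and $\tilde G_i(U)$ both lie in $[G_i(U)-2\eta,\,G_i(U)]$. This proves (9).

Now suppose the clean cloud $T$ passes the audit. Here $\nu=1$. In a regular panel, excluding a set $Z$ reduces the normalized ballot count by at most
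$$(1+\xi)^J-(1+\xi-|Z|/M)_+^J+2\eta\le\psi(|Z|)+3\eta.$$
Thus $\tilde F_i(T)-3\eta\le\tilde G_i(T)\le\tilde F_i(T)$. With (9), this yields
$$\tilde F_i(T)-5\eta\le H'_i(T)\le\tilde F_i(T)+2\eta.\tag{10}$$

**The classifier and certifier:** Let $|U|>n$. If $U$ is out of range, return label 1. If it passes the audit, return $\arg\max_i\tilde G_i(U)$. Otherwise, return $\arg\max_iH'_i(U)$. A regular panel has at most $2^{2M/\eta}$ sets $Z$, so the cost bounds of Appendix B still hold.

For $t>n$, accept if $\varphi(t)\le1/\eta$, the cloud $T$ passes the audit, and every $i\ne y$ satisfies
$$\tilde F_y(T)-\tilde F_i(T)>\omega(n-s)+\omega(t-s)+11\eta.\tag{11}$$

**Soundness:** Applying (8) through $T\cap T^*$ gives
$$H'_y(T^*)\ge H'_y(T)-\omega(n-s),\qquad H'_i(T^*)\le H'_i(T)+\omega(t-s).$$
By (10) and (11), $H'_y(T^*)>H'_i(T^*)+4\eta$. The cloud $T^*$ is in range, so by (9) both remaining branches return $y$.

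**Completeness:** Suppose $\gamma\ge\Psi(s,t)+\varepsilon$. The comparison of $\kappa$ and $\beta$ in Appendix B gives $\omega\le w+\eta$. In particular, $\omega(t-n)\le\omega(t-s)\le1-\eta$. For $x=(t-n)/n$, this implies $\varphi(t)=(1+x)^K\le(1-x)^{-K}\le1/\eta$.

On the events of Lemma 3, the left side of (11) is at least $\gamma-13\eta$. The right side is at most $\Psi+13\eta$, so the certifier accepts.

**Unrestricted running time:** For $t\le n$, use the exact vote and (1). For $t>n$, let $G_i(U)$ be the number of $k$-subsets of $U$ labeled $i$, divided by $\binom nk$. Replace $\omega$ by the concave function $w$, and return $\arg\max_iH'_i$.

A set of $j$ points meets exactly a $w(j)$ fraction of the $k$-subsets of $T$, so $H'_i(T)=p_i$. Inequality (8) then shows that $\gamma>w(n-s)+w(t-s)$ suffices. ∎

## D. Proof of Theorem 3

We adapt the two-cloud construction in the tightness proof of [1]. Choose $n$-point clouds $T,T'$ whose intersection $E$ has $n-r$ points. Give label 1 to the $k$-subsets of $T$ not contained in $E$, and label 2 to those of $T'$ not contained in $E$.

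Label the $k$-subsets of $E$ with 1 or 2, and let $\Delta$ be the excess of 1s over 2s, divided by $\binom nk$. Label 1 then has margin $w(r)+\Delta$ at $T$, and label 2 has margin $w(r)-\Delta$ at $T'$.

**Additions and deletions:** Split the subsets of $E$ as evenly as possible, so that $|\Delta|\le1/\binom nk$. Either clean cloud becomes $T\cup T'$ after $r$ additions and $E$ after $r$ deletions. A defense cannot return both labels on the same input, which proves (i).

**Modifications:** The margin $\gamma=w(r)+\Delta$ can take the values from $2w(r)-1$ to $1$ in steps of $2/\binom nk$. Choose the least such value that is at least $\gamma_0$. Then either $\gamma=2w(r)-1$ or $\gamma<\gamma_0+2/\binom nk$.

In both cases, label 2 has margin $2w(r)-\gamma\ge\varepsilon$ at $T'$. The defense must return 2 on $T'$, which is obtained from $T$ by $r$ modifications. This proves (ii). ∎
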